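\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\diam}{diam}
\title{Soundness of the Minimum-Volume Confidence Set\\
Intersection Test from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn

\begin{document}
\maketitle

\begin{abstract}
An A/B test on categorical data can be run by checking whether two confidence
sets overlap. For minimum-volume confidence sets (MVCs), Lin, Chen, Li,
Pimentel-Alarc\'on and Malloy \cite{lin2026} gave a subdivision algorithm for
this check and proved it sound. This paper gives a simpler proof for the same
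algorithm under the same hypothesis. Every bound that the algorithm computes
follows from one inequality: the convexity of $t\mapsto e^t$, applied to a
likelihood ratio. The proof works for any number of categories and includes the
boundary of the simplex. We also state precisely what the output
\textsf{UNCERTAIN} guarantees, and show by example that this guarantee applies
to the certified interval and fails for the exact $p$-values themselves.
\end{abstract}

\section{Introduction}

Small confidence sets let an experimenter separate two distributions with few
samples. For the multinomial parameter, such sets are obtained by ranking
outcomes by likelihood and inverting the resulting exact test. The construction
goes back to Sterne \cite{sterne} for two categories. Chafa\"i and Concordet
\cite{chafai} studied the multinomial version, and Malloy, Tripathy and Nowak
\cite{malloy} established its minimum-average-volume property.

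These sets are hard to compute with, because the exact $p$-value jumps at
likelihood ties \cite{duembgen,lin2022}. Lin et al.\ \cite{lin2022} approached
the intersection question by enumerating the regions on which the $p$-value is
continuous. The later paper \cite{lin2026} instead subdivides log-odds space
into triangles and bounds the $p$-value on each one from data at its vertices.
Its main result, Theorem~1, says that the resulting test is sound. The proof
given there, the only one we know of, rests on two separate geometric arguments.
Halfspaces determine which outcomes lie in the tail. Concavity of the
log-likelihood, deduced from the convexity of log-sum-exp, bounds their
probabilities.

Our contribution is to replace both arguments by the single inequality
\eqref{eq:key}. For one pair of outcomes it preserves their likelihood order,
and summed over outcomes it bounds their probabilities. Neither log-concavity
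nor any property of log-sum-exp is needed. We then prove the disjointness
guarantee by following one hypothetical witness through the algorithm. This
also covers parameters with a zero coordinate, which have no log-odds
coordinates and are not treated in the original proof of the theorem. The
theorem in \cite{lin2026} ends with an informal statement about
\textsf{UNCERTAIN}, on which its proof is silent. We prove that statement for
the certified interval, and the Appendix shows that it is false if read as a
claim about the exact $p$-values.

The ingredients are elementary and have precedents. The algorithm and the
statement of Lemma~\ref{lem:bounds} come from \cite{lin2026}, as do the ratio
formula \eqref{eq:ratio} and the counting bound \eqref{eq:count}; we derive all
that we use. Logarithmic coordinates and vertex bounds for sums of exponentials
appear in \cite[Obs.~1 and~2]{lin2022}. Writing a reciprocal probability as a
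sum of exponentials and bounding each term by a chord is a known device for the
softmax function. See Wei et al.\ \cite[Sec.~3]{wei}, who trace it to
\cite{shi,bonaert}.

\section{Notation and Basic Definitions}

Fix $n\ge1$ samples and $k$ categories. Let $\Omega$ be the set of vectors of
$k$ nonnegative integers with sum $n$, and put $m=|\Omega|$. A parameter $\bp$
in the closed probability simplex $\Delta_k$ gives the outcome $r\in\Omega$
probability
\[
\PP_{\bp}(r)=\kappa(r)\prod_{i=1}^k p_i^{r_i},
\qquad \kappa(r)=\frac{n!}{r_1!\cdots r_k!},
\]
where $0^0=1$.

\begin{defi}[Tail, $p$-value and MVC]
The \emph{tail} of $x\in\Omega$ at $\bp$ is
$\{r\in\Omega:\PP_{\bp}(r)\le\PP_{\bp}(x)\}$. The \emph{$p$-value}
$\rho_x(\bp)$ is the probability of this tail under $\PP_{\bp}$. For
$\alpha\in(0,1)$, the \emph{MVC} of $x$ is
$\{\bp\in\Delta_k:\rho_x(\bp)\ge\alpha\}$.
\end{defi}

\section{The A/B-Testing Intersection Problem}

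Let $a,b\in\Omega$ be the observed outcomes, and set
\[
M(\bp)=\min\{\rho_a(\bp),\rho_b(\bp)\}.
\]
The two MVCs share the point $\bp$ exactly when $M(\bp)\ge\alpha$. The test of
\cite{lin2026} decides whether such a point exists, up to a margin $\tau>0$.

\begin{defi}[Robust decisions \cite{lin2026}]
The MVCs \emph{robustly intersect} if $M(\bp)\ge\alpha+\tau$ for some
$\bp\in\Delta_k$. They are \emph{robustly disjoint} if $M(\bp)\le\alpha-\tau$
for every $\bp\in\Delta_k$.
\end{defi}

\section{Soundness of the Test for $k=3$}

\subsection{Log-odds coordinates and likelihood ratios}

The continuous map
\[
w=(u,v)\ \longmapsto\ \bp(w)=\frac{(e^u,\,e^v,\,1)}{e^u+e^v+1}
\]
takes $\R^2$ onto the interior of $\Delta_3$. We write $\PP_w$, $\rho_x(w)$ and
$M(w)$ for the values at $\bp(w)$. Any two outcomes $r,s$ have the same total
$n$, so the denominator cancels from their likelihood ratio:
\begin{equation}\label{eq:ratio}
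\frac{\PP_w(s)}{\PP_w(r)}
=\frac{\kappa(s)}{\kappa(r)}\,e^{(s_1-r_1)u+(s_2-r_2)v}.
\end{equation}

\subsection{Certified bounds on a triangle}

Let $T\subset\R^2$ be a closed triangle with vertices $w_1,w_2,w_3$. For
$x\in\{a,b\}$, the test forms the sets
\[
\cI_T(x)=\{r:\PP_{w_j}(r)\le\PP_{w_j}(x)\text{ for all }j\},\qquad
\cO_T(x)=\{r:\PP_{w_j}(r)>\PP_{w_j}(x)\text{ for all }j\}.
\]
(In \cite{lin2026} they are described by the sign of a function $g_{r;x}(w)$,
which by \eqref{eq:ratio} is the logarithm of $\PP_w(r)/\PP_w(x)$.) It then
computes
\[
\underline P_T(r)=\min_j\PP_{w_j}(r),\qquad
\underline\rho_T(x)=\sum_{r\in\cI_T(x)}\underline P_T(r),\qquad
\overline\rho_T(x)=1-\sum_{r\in\cO_T(x)}\underline P_T(r),
\]
and finally
$\underline M_T=\min\{\underline\rho_T(a),\underline\rho_T(b)\}$ and
$\overline M_T=\min\{\overline\rho_T(a),\overline\rho_T(b)\}$.

\begin{lemma}[Certified interval]\label{lem:bounds}
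Every $w\in T$ satisfies $\underline M_T\le M(w)\le\overline M_T$.
\end{lemma}

\begin{proof}
Write $w$ as a convex combination $\sum_j\lambda_jw_j$. By \eqref{eq:ratio} and
the convexity of $t\mapsto e^t$,
\begin{equation}\label{eq:key}
\frac{\PP_w(s)}{\PP_w(r)}\ \le\
\sum_j\lambda_j\,\frac{\PP_{w_j}(s)}{\PP_{w_j}(r)}
\qquad\text{for all }r,s\in\Omega.
\end{equation}
So a comparison $\PP(s)\le\PP(r)$ or $\PP(s)<\PP(r)$ that holds at every vertex
also holds at $w$. In particular, the tail of $x$ at $w$ contains $\cI_T(x)$
and avoids $\cO_T(x)$. Summing \eqref{eq:key} over $s$ gives
$1/\PP_w(r)\le\sum_j\lambda_j/\PP_{w_j}(r)\le1/\underline P_T(r)$, that is,
$\PP_w(r)\ge\underline P_T(r)$. Hence
\[
\underline\rho_T(x)\le\PP_w(\cI_T(x))\le\rho_x(w)
\le1-\PP_w(\cO_T(x))\le\overline\rho_T(x).
\]
Take the minimum over $x\in\{a,b\}$.
\end{proof}

\subsection{The intersection test}

Algorithm~\ref{alg:test} restates the test of \cite{lin2026}. Soundness does
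not depend on the order of the queue or on how triangles are bisected. The rule
suggested in \cite{lin2026} is to bisect the longest edge.

\begin{algorithm}[ht]
\caption{The intersection test of \cite{lin2026}}\label{alg:test}
\begin{algorithmic}[1]
\Require $a,b\in\Omega$; $\alpha\in(0,1)$; $\tau,\varepsilon>0$; a compact set
$\cW\subset\R^2$.
\State Fill a queue with finitely many triangles that cover $\cW$.
\While{the queue contains a triangle}
  \State Remove a triangle $T$ from it.
  \If{$\underline M_T\ge\alpha+\tau$} \Return \textsf{INTERSECT}
  \ElsIf{$\overline M_T<\alpha-\tau$} discard $T$
  \ElsIf{$\diam T\le\varepsilon$} record $T$ as unresolved
  \Else{} bisect $T$ and add both halves to the queue
  \EndIf
\EndWhile
\State \Return \textsf{UNCERTAIN} if some triangle is unresolved, and
\textsf{DISJOINT} otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness guarantee}

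\begin{thm}[Soundness; Theorem~1 of \cite{lin2026}]\label{thm:main}
Suppose that the compact set $\cW$ contains
\[
S=\{w\in\R^2:\PP_w(x)\ge(\alpha-\tau)/m\ \text{ for both }x=a\text{ and }x=b\}.
\]
Then the outputs of Algorithm~\ref{alg:test} have the following consequences.
\begin{itemize}
\item[(i)] \textsf{INTERSECT}: the MVCs robustly intersect.
\item[(ii)] \textsf{DISJOINT}: the MVCs are robustly disjoint.
\item[(iii)] \textsf{UNCERTAIN}: for some triangle $T$ with
$\diam T\le\varepsilon$, the interval $[\underline M_T,\overline M_T]$ contains
all values of $M$ on $T$ and meets $[\alpha-\tau,\alpha+\tau]$.
\end{itemize}
\end{thm}

\begin{proof}
(i) On the last triangle examined, $M\ge\underline M_T\ge\alpha+\tau$ by
Lemma~\ref{lem:bounds}.

(ii) Suppose $M(\bp)>\alpha-\tau$ for some $\bp\in\Delta_3$. The tail of $x$
has at most $m$ members, none more likely than $x$, so
\begin{equation}\label{eq:count}
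m\,\PP_{\bp}(x)\ge\rho_x(\bp)>\alpha-\tau\qquad(x=a,b).
\end{equation}
By continuity of the two likelihoods, all interior points of $\Delta_3$ near
$\bp$ lie in $\bp(S)\subseteq\bp(\cW)$. As $\bp$ is a limit of such points and
$\bp(\cW)$ is compact, $\bp=\bp(w)$ for some $w\in\cW$. This $w$ lies in an
initial triangle, and each bisection passes it to one of the halves. By
Lemma~\ref{lem:bounds}, no triangle containing $w$ is discarded. So the queue
cannot empty without an unresolved triangle, and the output is not
\textsf{DISJOINT}.

(iii) An unresolved triangle has $\diam T\le\varepsilon$,
$\underline M_T<\alpha+\tau$ and $\overline M_T\ge\alpha-\tau$. Apply
Lemma~\ref{lem:bounds}.
\end{proof}

In \cite{lin2026}, part (iii) is worded in terms of the ``true decision'' on
$T$ lying within $\tau$ of the threshold, and that term is not defined. It
cannot refer to the values of $M$: Appendix~A gives inputs that return
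\textsf{UNCERTAIN} although $M$ takes no value in $[\alpha-\tau,\alpha+\tau]$.
Appendix~B proves a bound that those values do satisfy.

\section{Extension to General $k$}

For $u\in\R^{k-1}$, let $\bp(u)$ be proportional to
$(e^{u_1},\dots,e^{u_{k-1}},1)$, and use simplices in place of triangles. The
exponent in \eqref{eq:ratio} becomes $\sum_{i<k}(s_i-r_i)u_i$, which is still
linear, and $j$ now runs over $k$ vertices. Nothing else in the proofs depends
on $k$. Thus Lemma~\ref{lem:bounds} and Theorem~\ref{thm:main} hold for all
$k\ge2$.

The proof of (ii) allows zero entries in $a$, $b$ and $\bp$. So whenever a
compact $\cW\supseteq S$ exists, the output \textsf{DISJOINT} is valid on the
whole closed simplex, with no separate search of its faces.

\section{Summary}

In log-odds coordinates, a likelihood ratio is the exponential of an affine
function. The resulting inequality \eqref{eq:key} justifies both the tail
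classification and the probability bounds in the test of \cite{lin2026}.
Soundness follows in every dimension, because each witness lies in the search
domain and is never discarded.

\section*{Appendix}

The proof of Theorem~\ref{thm:main} uses nothing from this Appendix.

\subsection*{A. Examples of \textsf{UNCERTAIN} with no value near the threshold}

Take $k=3$, $n=2$, $\alpha=0.9$ and $\tau=0.05$, so that $m=6$. If $x$ is a
most likely outcome at $\bp$, then $\rho_x(\bp)=1$. Otherwise its tail omits a
most likely outcome, and $\rho_x(\bp)\le5/6<0.85$. Thus $M$ never takes a value
in $[\alpha-\tau,\alpha+\tau]=[0.85,0.95]$.

Note that $\PP_{\bp}(r)\le2p_i$ whenever $r_i\ge1$. In both examples below,
each category occurs in $a$ or in $b$. On $S$ we therefore have
$p_i\ge0.85/12$ for all $i$, and so $|u|,|v|\le\log(12/0.85)<5$. Hence
$\cW=[-5,5]^2$ satisfies the hypothesis of Theorem~\ref{thm:main}. Cut it into
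two triangles along $u=v$, and refine by longest-edge bisection. After $t$
generations, diameters are at most $(\sqrt3/2)^{\lfloor t/2\rfloor}$ times the
initial one \cite{kearfott}, so the algorithm halts for every $\varepsilon>0$.

\medskip
\noindent\emph{Example 1: \textsf{UNCERTAIN} for every $\varepsilon$.}
Let $a=(1,1,0)$ and $b=(1,0,1)$. At the uniform parameter both are most likely
outcomes, so $M=1$ there, and Theorem~\ref{thm:main}(ii) rules out
\textsf{DISJOINT}. Since $\PP_w(a)/\PP_w(b)=e^v$, we have $M\le5/6$ off the
line $v=0$. Every triangle contains a point off this line, so
$\underline M_T\le5/6$, which rules out \textsf{INTERSECT}.

\medskip
\noindent\emph{Example 2: \textsf{UNCERTAIN} although $M<\alpha-\tau$
everywhere.}
Let $a=(1,1,0)$, $b=(0,0,2)$ and $\varepsilon=15$. If $b$ is a most likely
outcome, then $p_3>0$ and $p_3^2\ge2p_ip_3$ for $i=1,2$. It follows that
$\PP_{\bp}(a)=2p_1p_2\le p_3^2/2<\PP_{\bp}(b)$. So $a$ and $b$ are never both
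most likely, and $M\le5/6$ on all of $\Delta_3$.

Each initial triangle $T$ has the vertex $(5,5)$, where $p_3\le e^{-5}$, and
the vertex $(-5,-5)$, where $p_1,p_2\le e^{-5}$. Thus
$\sum_r\underline P_T(r)\le12e^{-5}<0.1$, which gives $\underline M_T<0.1$ and
$\overline M_T>0.9$. As $\diam T=10\sqrt2<\varepsilon$, both triangles are
unresolved.

\subsection*{B. Exact values on an unresolved triangle}

For $w\in T$, let
\[
\eta_T(w)=\max_{x\in\{a,b\}}
\PP_w\bigl(\Omega\setminus(\cI_T(x)\cup\cO_T(x))\bigr).
\]
This measures the outcomes whose tail membership differs between vertices.

\begin{prop}
If $T$ is unresolved, then
$|M(w)-\alpha|\le\tau+\sqrt2\,n\varepsilon+\eta_T(w)$ for every $w\in T$.
\end{prop}

\begin{proof}
Put $\delta=\sqrt2\,n\varepsilon$. Since $\|s-r\|_2\le\sqrt2\,n$ and
$\|w_j-w\|_2\le\varepsilon$, formula \eqref{eq:ratio} gives
\[
\frac{\PP_{w_j}(s)}{\PP_{w_j}(r)}\le e^{\delta}\,\frac{\PP_w(s)}{\PP_w(r)}.
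\]
Summing over $s$ yields $\underline P_T(r)\ge e^{-\delta}\PP_w(r)$. Hence, for
$x=a,b$,
\[
\overline\rho_T(x)-\underline\rho_T(x)
=1-\sum_{r\in\cI_T(x)\cup\cO_T(x)}\underline P_T(r)
\le1-e^{-\delta}\bigl(1-\eta_T(w)\bigr)\le\delta+\eta_T(w).
\]
Choosing $x$ with $\underline\rho_T(x)=\underline M_T$ shows that
$[\underline M_T,\overline M_T]$ has length at most $\delta+\eta_T(w)$. This
interval contains $M(w)$ and meets $[\alpha-\tau,\alpha+\tau]$, which proves
the claim.
\end{proof}

\end{document}
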